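# Lower Bounds for Push/Relabel Algorithms with Fixed Edge Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** With dynamic trees, the push/relabel algorithm of Goldberg and Tarjan finds a maximum flow in a network with $n$ vertices and $m=O(n)$ edges in $O(n^2\log n)$ time. We consider the form of the algorithm in which each vertex scans an edge list given with the input, each push moves as much flow as possible, and the labels start as exact distances and change only by relabeling operations. For this form we show that no vertex selection rule and no data structure can remove the logarithmic factor. We construct sparse networks, with exponentially large real capacities, on which all executions end in the same flow. Computing this flow by any method based on arithmetic and comparisons takes $\Omega(n^2\log n)$ comparisons. A second construction shows that $P\ge2$ processors using linear arithmetic and comparisons need $\Omega(n^2/\log P)$ deterministic time. In these models, this form of the algorithm therefore attains neither $O(nm)$ sequential time nor $O(m(\log n)^k)$ parallel time on polynomially many processors.

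Categories and Subject Descriptors: F.2.2 **[Analysis of Algorithms and Problem Complexity]**; G.2.2 **[Discrete Mathematics]**: Graph Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Decision trees, dynamic trees, lower bounds, maximum flow

## 1. *Introduction*

The push/relabel method of Goldberg and Tarjan [8] leaves the implementer free to choose the order in which vertices are processed and the data structure that carries out the pushes. With first-in, first-out selection and the dynamic trees of Sleator and Tarjan [16], it runs in $O(nm\log(n^2/m))$ time on a network with $n$ vertices and $m$ edges. A parallel version takes $O(n^2\log n)$ time on $n$ processors. Section 7 of [8] asks whether a better treatment of nonsaturating pushes could reduce the first bound to $O(nm)$, and whether parallel dynamic trees could reduce the second to $O(m(\log n)^k)$. Both gaps are widest on sparse networks, for which Table I lists some known bounds.

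TABLE I. STRONGLY POLYNOMIAL BOUNDS FOR $m=O(n)$

| No. | Algorithm | Time | Reference |
|---|---|---|---|
| 1 | Push/relabel, first-in, first-out | $O(n^3)$ | [8] |
| 2 | Push/relabel, maximum distance | $O(n^{5/2})$ | [6] |
| 3 | Push/relabel, dynamic trees | $O(n^2\log n)$ | [8] |
| 4 | Push/relabel, pulses | $O(n^2\log n)$, parallel | [8] |
| 5 | King, Rao, and Tarjan | $O(n^2\log n)$ | [11] |
| 6 | Orlin and Gong | $O(n^2\log n/\log\log n)$ | [14] |
| 7 | Orlin | $O(n^2/\log n)$ | [13] |
| 8 | Karczmarz and Pilarski | $n(\log n)^{O(1)}$, parallel, randomized | [10] |

Both target bounds are now known for the maximum-flow problem itself, and almost-linear time is possible for polynomially bounded integer capacities [4]. The algorithms that achieve these bounds on sparse networks use other methods. They do not tell us how fast the algorithm of [8] can be made.

The closest earlier lower bounds are those of Cheriyan and Maheshwari [6]. They showed that first-in, first-out, maximum-distance, and last-in, first-out selection can require $\Omega(n^3)$, $\Omega(n^2m^{1/2})$, and $\Omega(n^2m)$ pushes, respectively. A count of pushes does not constrain a data structure that performs many pushes at once. Pătraşcu and Demaine [15] proved that dynamic trees need logarithmic time per operation, but their operation sequences are chosen freely, whereas those of a flow algorithm are determined by just $m$ numbers. On the parallel side, computing the lexicographically first blocking flow is P-complete [7], which gives no unconditional time bound.

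In this paper we bound the cost of producing the algorithm's *output*. We take the algorithm as in Section 4 of [8], with edge lists supplied with the input, and with the exact initial labeling, one of the two offered there. Vertices may be selected in any order. We prove that computing the flow of any one execution takes $\Omega(n^2\log n)$ comparisons on sparse networks, even if arithmetic is free. Algorithm 3 is thus optimal for this task, and the task is strictly harder than finding some maximum flow. We also prove a parallel time bound of $\Omega(n^2/\log P)$ for $P\ge2$ processors with linear arithmetic. Both results use exponentially large capacities.

The networks are machines that every execution is forced to run. They store numbers as residual capacities and work in $\Theta(n)$ epochs. In the first network, each epoch sorts $\Theta(\sqrt n)$ groups of $\Theta(\sqrt n)$ edges by time of saturation. It then cancels the leading parts of the stored numbers, exposing a fresh sorting problem for the next epoch.

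Several ingredients have precedents. Repeatedly dividing an excess among long paths is a feature of the examples in [6]. Residual capacities are used to run subtractive algorithms in the nontermination examples of Zwick [17] and of Backman and Huynh [2]. Deriving parallel lower bounds from the number of pieces of a parametric solution is an idea of Mulmuley [12], building on Carstensen [3].

Section 2 fixes the algorithm and the models of computation. Section 3 shows how to make all executions follow a prescribed plan. Sections 4 and 5 apply this technique to the sequential and parallel bounds. Section 6 discusses what remains open.

## 2. *Executions and Their Flows*

We use the notation of [8]. A network has source $s$, sink $t$, and capacities $c$. A preflow $f$ has excesses $e(v)$ and residual capacities $r_f(v,w)=c(v,w)-f(v,w)$. Each vertex has a label $d(v)$ and a fixed list of its incident undirected edges. A vertex other than $s$ and $t$ is *active* if its excess is positive. An edge $(v,w)$ is *admissible* if $r_f(v,w)>0$ and $d(v)=d(w)+1$.

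An *execution* begins by saturating the edges out of $s$ and setting $d(v)=\min(d_{G_f}(v,t),\,d_{G_f}(v,s)+n)$, where $d_{G_f}$ is distance in the residual graph. While active vertices exist, it selects any one of them, say $v$, and does the following:

- If $v$ has an admissible edge, it pushes $\min(e(v),r_f(v,w))$ units along the first such edge $(v,w)$ on its list.
- Otherwise it relabels $v$, setting $d(v)=\min\{d(w)+1\mid r_f(v,w)>0\}$.

This is the effect of the *push/relabel* operation of [8], because the edges preceding the current edge are inadmissible [8, proof of Lemma 4.1]. A *push/relabel flow* is the final flow of some execution.

LEMMA 2.1. *Started with the exact labeling, the dynamic tree algorithm of [8] returns a push/relabel flow, whatever its selection rule and its bound on tree size.*

PROOF. Tree edges are admissible current edges, so only the operation *send*$(v)$ needs attention. Let the tree path from $v$ have residual capacities $r_1,r_2,\dots$. Its interior vertices have no excess. The operation adds equal amounts to the first $i$ edges until one of them is saturated or $v$ is empty. It therefore sends $\min(e(v),r_1,\dots,r_i)$ along the $i$th edge. Ordinary pushes, made in order along the path, do the same. □

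Fix a graph and its lists. A *comparison algorithm* is a tree whose internal nodes branch on the sign of a rational function of the capacities, and whose leaves give a rational function for the flow on each edge. Only comparisons are charged. This model includes every program that handles capacities by $+,-,\times,\div$ and comparisons, regardless of its data structures.

In a *linear parallel algorithm*, each of $P$ processors may in one step add, subtract, or compare two numbers, or multiply a number by a constant. The algorithm is deterministic. Communication, and all discrete computation on the outcomes of comparisons, are free.

We shall give some edges infinite capacity. This is only a convenience. An execution makes $O(n^2m)$ pushes [8, Theorem 3.11], none exceeding the total initial excess. That excess is bounded on each of our graphs, so a sufficiently large finite capacity gives the same executions.

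## 3. *Forcing an Execution*

A *particle* is a quantity of excess that moves as a unit. In our networks a single particle, the *token*, repeatedly splits into particles that may move in any order. These must all be collected before a new token can emerge. We first describe the intended motion and then build a network that enforces it.

A *skeleton* is a graph whose vertices, called *junctions*, have integer heights $h\ge0$. Adjacent junctions differ in height by 1. Each edge is either *wide*, with infinite capacity in both directions, or a *gate*. A gate has a *top* $u$ and a *bottom* $v$, with $h(u)=h(v)+1$, $c(v,u)=\infty$, and $c(u,v)$ finite. Its *value* is $r_f(u,v)$.

The skeleton consists of two isomorphic, disjoint *banks*, $A$ and $B$. Each bank has a *drain* of height 0 and gates $(z_j,z'_j)$, $1\le j\le R$, called *barriers*. Here $h(z_j)=2$, and $z'_j$ is joined to the drain by a wide edge. The gates of a bank are partitioned into sets $\Gamma_1,\dots,\Gamma_R$, and each gate $g$ has a positive integer *multiplicity* $\mu(g)$.

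Particles move along skeleton edges and also *jump* between junctions. They perform three tasks:

- To *lift* a junction, the token jumps to it and relabels it, raising its label by 2.
- To *write* a gate, a particle jumps to its bottom and moves to its top. This adds the size of the particle to the value.
- To *cross* a gate, the token jumps to its top and moves to its bottom. This subtracts the size of the token from the value.

A *plan* consists of an odd number $T\ge3$ of *epochs* of the form shown in Figure 1. Odd epochs *read* $A$ and *write* $B$, and even epochs exchange these roles. An odd epoch and its successor form a *period*. The token has size $F_{k-1}$ when epoch $k$ begins.

```
Procedure Epoch(k);
  ⟨⟨the token, of size φ_0 = F_{k−1}, is at the drain of the write bank⟩⟩
  lift this drain, without a jump;
  lift the preliminary junctions of the write bank;
  for round j = 1, ..., R do begin
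    ⟨⟨stage 1⟩⟩
      lift the early junctions of round j in the write bank;
    ⟨⟨stage 2⟩⟩
      jump to the entrance of round j in the read bank;
      split into particles, which write each gate of Γ_j in the
        write bank once and gather at z_j in the read bank;
      saturate the barrier; the remainder, of size φ_j, is the token;
    ⟨⟨stage 3⟩⟩
      lift the late junctions of round j in the write bank;
      cross each gate g of Γ_j in the write bank μ(g) times;
  end;
  jump to the drain of the read bank, which also receives
    all flow that passed the barriers;
  send all but F_k units toward the sink (everything, if k = T);
end.
```

FIG. 1. An epoch. Each batch of lifts or crossings is done in order of increasing height.

Each jump in a period has its own private path, called a *wire*, which is reused in later periods. We require the following of a plan.

(P1) Each junction of the write bank is lifted once in the epoch, after its lower neighbors. For $g\in\Gamma_j$, the bottom is early and the top is late in round $j$. All lower neighbors of the top are lifted before stage 2 of that round.

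(P2) Each wire is used once per period, the last period being cut short. Whether this use precedes or follows the lift of a given end of the wire is the same in every period.

(P3) Except to write a gate, no particle in stage 2 visits a junction that has been lifted in the current epoch or is adjacent to one that has.

*Wires.* A junction $p$ has initial label $h(p)+2$. Consider a jump from $p$ to $q$, possibly with $p=q$, and let $\delta_p,\delta_q$ be their planned labels when it is first made. Its wire is a path $p,w_1,\dots,w_a,q$ of wide edges. The initial labels of the $w_i$ start at $\delta_p-1$, rise by ones to a *peak* of $\max(\delta_p,\delta_q)$, and fall by ones to $\delta_q-1$. Thus $a\le|h(p)-h(q)|+5$. Vertices up to and including the peak list their forward edge first. The others list their backward edge first.

The wire is *ready* if its labels, including those of $p$ and $q$, are the ones just described plus a common constant.

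LEMMA 3.1. *Suppose a single particle enters a ready wire and the labels of $p$ and $q$ stay fixed. Then the particle reaches $q$ without otherwise leaving the wire, and each $d(w_i)$ increases by 2.*

PROOF. Each vertex before the peak has two higher neighbors when the particle arrives. It is relabeled and passes the particle forward. The particle then descends from the peak to $w_a$. Now $w_a$ has two higher neighbors, so it is relabeled and passes the particle backward. This continues until the peak is relabeled. The peak passes the particle forward, and it descends to $q$. □

*Source and sink.* We add a *ladder* $t_0=t,t_1,t_2,\dots$, with $d(t_i)=i$ and edges $(t_i,t_{i-1})$ of infinite capacity. Each such edge is first on the list of $t_i$. Flow reaching the ladder therefore runs to the sink and causes no relabeling. We make the ladder longer than every planned label. All these labels are then below $n$, so edges back to $s$ play no part.

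For each epoch $k$, the drain of the read bank has an *outlet* edge to $t_{2\lfloor k/2\rfloor+1}$, which is one below the drain during that epoch. Its capacity is $F_{k-1}-F_k$ for $k<T$ and infinite for $k=T$.

Every junction or wire vertex $v$ except the drain of $A$ gets two more edges, $(s,v)$ and $(v,t_{d(v)-1})$, of capacity 1. The second is placed ahead of all other edges on the list of $v$. The initial labeling is now exact: it is valid, and every vertex except $s$ and $t$ has an admissible edge. The first operation on $v$ sends exactly its extra unit to the ladder and permanently saturates the second edge. We may therefore ignore these units. Finally, we supply the token by adding $F_0$ to the capacity of the edge from $s$ to the drain of $B$.

*Lists.* The *lift wire* of a junction is the wire by which the token leaves after lifting it. The *return wire* of a top is the wire by which the writing particle leaves. Each construction will specify an ordered set of *working exits* for each junction, which are wires or wide edges to lower junctions. The working exit of $z_j$ is the wire taken by the new token, and that of $z'_j$ is the edge to the drain. The lists are as follows, with all remaining edges at the end.

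| Junction | List |
|---|---|
| Top | lift wire, gate, working exits, return wire |
| Bottom | lift wire, gate, wires taken after the successive crossings, working exits |
| Drain | lift wire, outlets |
| Other | lift wire, working exits |

No junction will belong to two gates. We call a wire *open* at a junction $p$ if its vertex next to $p$ has label $d(p)-1$, and *closed* if that label is $d(p)+1$.

LEMMA 3.2. *As long as an execution has followed a plan satisfying (P1)–(P3), the following hold.*

(i) *Each wire is ready when it is to be used. At either end $p$ it is alternately opened by a lift of $p$ and closed by a use.*

(ii) *Lifts and writes proceed as planned. So do crossings, if the value of the gate exceeds the size of the token.*

(iii) *On any other visit to a junction in stage 2, a particle first sends as much as possible through the gate of which that junction is the top, if there is one. The remainder takes the first working exit that is a skeleton edge or an open wire, provided such an exit exists.*

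PROOF. By (P2) and Lemma 3.1, all labels on a wire, including those of its ends, gain 2 between successive uses. The wire is ready at its first use by construction. This gives (i).

By (P1), adjacent junctions with $h(u)=h(v)+1$ satisfy $d(u)=d(v)+1$, except between the lift of $v$ and that of $u$, when $d(u)=d(v)-1$. Hence, when $p$ is to be lifted, all adjacent junctions and wire vertices have label $d(p)+1$. If $p$ is a drain, its past outlets are saturated and its future outlets lead to labels at least $d(p)+1$. So $p$ is relabeled to $d(p)+2$, and the token takes the lift wire.

A writing particle finds the lift wire of the bottom closed and the gate admissible upward. At the top, all lower neighbors have been lifted, so no skeleton edge is admissible. The lift wire and the working wires of the top are closed, since they are not used again before its lift. The particle therefore takes the return wire.

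In a crossing, the token finds the lift wire of the top closed and the gate admissible downward. At the bottom it takes the first crossing wire not yet used. This proves (ii).

On any other visit in stage 2, (P3) implies that the lift wire and any crossing wires are closed and that the skeleton edges have their original orientation. This proves (iii). □

The next lemma is what removes the freedom of the selection rule.

LEMMA 3.3. *Let $\alpha\ge\varphi>0$. Suppose particles of total size $\Phi$, each larger than $\alpha$, travel to a vertex $z$, possibly merging but never splitting. Suppose an edge of residual capacity $\Phi-\varphi$ is the first admissible edge of $z$ until it is saturated. Then it is saturated only after all the particles have arrived, and exactly $\varphi$ remains at $z$. Every push along the edge moves more than $\alpha-\varphi$.*

PROOF. While some particle is missing, less than $\Phi-\alpha$ has arrived. Each push is then nonsaturating, empties $z$, and moves more than $\alpha$. The first push after the last arrival finds an excess $e>\alpha$ and a residual capacity $e-\varphi$. □

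We call round $j$ *correctly set* if $\varphi_j>0$ and three conditions hold:

(a) Rule (iii) of Lemma 3.2 produces the planned particles and routes, in whatever order the particles are moved.

(b) Each particle bound for $z_j$ is larger than $2\varphi_j$, and the barrier has value $\varphi_{j-1}-\varphi_j$.

(c) Each $g\in\Gamma_j$ in the write bank has value 0 and is written by a particle of size $\lambda(g)>\mu(g)\varphi_j$.

THEOREM 3.4. *Suppose a plan satisfies (P1)–(P3), every round is correctly set, and $\varphi_R>F_k>0$ in each epoch $k$. Then every execution follows the plan, and all executions end with the same flow. Round $j$ leaves each gate $g$ that it writes with value $\lambda(g)-\mu(g)\varphi_j$.*

PROOF. We use induction along the execution. Lemmas 3.1 and 3.2 and conditions (a) and (c) account for all moves except those at barriers and outlets.

At a barrier, apply Lemma 3.3 with $\alpha=2\varphi_j$. The new token has size $\varphi_j$ and cannot leave before all the particles of stage 2 have arrived. Moreover, each push through the barrier moves more than $\varphi_j\ge\varphi_R$.

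These amounts may be delayed arbitrarily, but they can go only to the drain, since the read bank is not relabeled during the epoch. Together with the final token they total $F_{k-1}$, and each exceeds $F_k$. For $k<T$, Lemma 3.3 shows that the outlet is saturated only after all of them have arrived, leaving $F_k$ to begin the next epoch. For $k=T$, everything enters the ladder.

The net flow on each edge is thus a constant plus a signed sum of planned sizes, independent of the order of operations. □

## 4. *The Sequential Bound*

Fix $K\ge2$, and let $R=3K$ and $T=2K^2+1$. We use indices $1\le i\le2K$ for *tracks*, $1\le\ell\le K$ for *levels*, and $1\le j\le R$ for rounds. Besides its drain and barriers, a bank contains the following parts.

- Track $i$ has junctions $u_{i,0},\dots,u_{i,K}$, with $h(u_{i,\ell})=2\ell$ and $h(u_{i,0})=0$. Two junctions $v_{i,\ell}$ and $b_{i,\ell}$ are each adjacent to both $u_{i,\ell}$ and $u_{i,\ell-1}$. The edge $(u_{i,\ell},v_{i,\ell})$ is a gate, called *switch* $(i,\ell)$. The other edges are wide.
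- *Splitter* $(i,j)$ is a gate $(a_{i,j},a'_{i,j})$ whose bottom has height $2K$.
- The *hub* $H_\ell$ is an isolated junction of height $2\ell$.
- *Collector* $j$ is an ascending path $z_j,y_{j,1},\dots,y_{j,2K}$ of wide edges.

The set $\Gamma_j$ consists of barrier $j$, the splitters $(i,j)$, and the switches $(i,\ell)$ with $i+\ell=j$. Splitters have multiplicity 5, and all other gates have multiplicity 2.

The preliminary junctions are the hubs and the $u_{i,0}$. The early junctions of round $j$ are the bottoms in $\Gamma_j$ and the $b_{i,\ell}$ with $i+\ell=j$. The late junctions are the tops in $\Gamma_j$ and the rest of collector $j$. Condition (P1) holds, since $u_{i,\ell-1}$ is lifted before round $i+\ell$.

The entrance of round $j$ is $a_{1,j}$. The routes are given in Table II, where a bar denotes the corresponding junction of the other bank.

TABLE II. EXITS IN THE FIRST NETWORK

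| Junction | Working exits, in order | Return wire to |
|---|---|---|
| $a_{i,j}$ | wire to $a_{i+1,j}$, or to $\bar z'_j$ if $i=2K$ | $\bar u_{i,K}$ |
| $a'_{i,j}$ | wire to $\bar a'_{i,j}$ | |
| $u_{i,\ell}$ | wire to $H_\ell$; edge to $b_{i,\ell}$ | $\bar y_{i+\ell,2\ell}$ |
| $v_{i,\ell}$, $b_{i,\ell}$ | edge to $u_{i,\ell-1}$ | |
| $u_{i,0}$ | wires to $z_1,\dots,z_R$ | |
| $H_\ell$ | wires to $\bar v_{1,\ell},\dots,\bar v_{2K,\ell}$ | |
| $y_{j,1},\dots,y_{j,2K}$ | next edge down the collector | |
| $z_j$ | as in Section 3 | $\bar z_j$ |

The network has $O(K^2)$ vertices and edges. Indeed, Table II introduces $O(K^2)$ wires of constant length and $O(K)$ wires of length $O(K)$, the latter leaving the $a_{2K,j}$. Each batch of lifts or crossings visits $O(K)$ junctions in order of height, so the token uses wires of total length $O(K)$ per round. The ladder has length $O(T+K)$.

In each round the token releases one particle down every track. A switch admits these particles until it is saturated. The overflow goes to the hub, and later particles bypass the switch. The rounds in which the switches become saturated depend on the capacities.

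Call a function $\tau(i,\ell)$ a *pattern* if

- for each $\ell$, the map $i\mapsto\tau(i,\ell)$ is a bijection onto $\{\ell+1,\dots,\ell+2K\}$, and
- for each $i$, the numbers $\tau(i,1),\dots,\tau(i,K)$ are distinct.

LEMMA 4.1. *There are at least $(K!)^K$ patterns.*

PROOF. Choose the levels in turn. At each level we need a perfect matching between $2K$ tracks and $2K$ rounds that avoids the pairs already used. Each track and each round has at least $K$ permitted partners. A nonempty set of at most $K$ tracks thus has at least $K$ neighbors, and a larger set is adjacent to every round. Hence a perfect matching exists. By a theorem of M. Hall [9], a bipartite graph that has a perfect matching, and in which all vertices on one side have degree at least $K$, has at least $K!$ perfect matchings. □

We now show that an epoch can follow any pattern and still leave any desired small values for its successor. Put $\rho=10K+2$ and $L=2\rho^R$.

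LEMMA 4.2. *Let $\tau$ be a pattern, let $F>LF'>0$, and let $0<r'(g)<F'$ for each gate $g$ of a bank. There are numbers $0<r(g)<F$, linear in $(F,r')$ for fixed $\tau$, with the following property. Suppose an epoch begins with token $F$, values $r$ in the read bank, and values 0 in the write bank. Then every round is correctly set, $\varphi_R>F'$, and switch $(i,\ell)$ is saturated in round $\tau(i,\ell)$. The epoch ends with values 0 in the read bank and $r'$ in the write bank.*

PROOF. Let $\sigma_j$ be the sum of $r'$ over barrier $j$ and the $2K$ splitters of round $j$. Define the $\varphi_j$ by

$$\varphi_0=F,\qquad \varphi_{j-1}=\rho\varphi_j+\sigma_j. \tag{1}$$

Since $0<\sigma_j<(\rho-1)F'$, we have $\varphi_{j-1}+F'<\rho(\varphi_j+F')$. Hence $\varphi_R+F'>F/\rho^R>2F'$. It follows that $\varphi_j>F'$ and $\varphi_{j-1}>\rho\varphi_j$ for all $j$.

For $g\in\Gamma_j$ put

$$\lambda(g)=\mu(g)\varphi_j+r'(g). \tag{2}$$

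Write $x_{i,j}$ for $\lambda$ of splitter $(i,j)$, and $o_{i,\ell}$ for $\lambda$ of switch $(\tau(i,\ell)-\ell,\ell)$. Then

$$5\varphi_j<x_{i,j}<6\varphi_j,\qquad 2\varphi_{\tau(i,\ell)}<o_{i,\ell}<3\varphi_{\tau(i,\ell)}. \tag{3}$$

The intended size of the particle on track $i$ in round $j$, after it passes level $\ell$, is

$$x_{i,j,\ell}=\begin{cases}x_{i,j}-o_{i,\ell'}&\text{if }\tau(i,\ell')=j\text{ for some }\ell'\ge\ell,\\ x_{i,j}&\text{otherwise.}\end{cases}$$

There is at most one such $\ell'$, and (3) gives $x_{i,j,\ell}>2\varphi_j$. We define $r$ to be

$$x_{i,j}\ \text{ on splitter }(i,j),\qquad \varphi_{j-1}-\varphi_j\ \text{ on barrier }j,\qquad \sum_{j\le\tau(i,\ell)}x_{i,j,\ell}\ \text{ on switch }(i,\ell).$$

These numbers are positive and linear in $(F,r')$. Barrier values are less than $F$, and the others are less than $6\sum_{j\ge1}\varphi_j<6F/(\rho-1)<F$.

Consider stage 2 of round $j$, assuming that the earlier rounds have gone as intended. By (1) and (2), $\varphi_{j-1}$ equals $\sum_i x_{i,j}$ plus $\lambda$ of barrier $j$. The token therefore saturates the splitters in turn. Its remainder writes barrier $j$ of the other bank and goes to $z_j$. The particle of size $x_{i,j}$ writes splitter $(i,j)$ of the other bank and enters track $i$ of the read bank.

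At level $\ell$ there are three cases, by the definition of the switch value:

- If $j<\tau(i,\ell)$, the whole particle passes through the switch without saturating it.
- If $j=\tau(i,\ell)$, it saturates the switch and leaves $o_{i,\ell}$, which takes the wire to $H_\ell$.
- If $j>\tau(i,\ell)$, the switch is saturated and that wire is closed, so the particle passes through $b_{i,\ell}$.

Exactly one particle reaches $u_{i,0}$ in each round, so this one takes the $j$th wire and arrives at $z_j$.

The hub $H_\ell$ receives exactly one particle in each of the rounds $\ell+1,\dots,\ell+2K$. The one received in round $j$ takes wire number $j-\ell$. It therefore writes switch $(j-\ell,\ell)$ of the other bank, with the amount prescribed by (2), and descends collector $j$ of the read bank.

Once separated, the particles of a round have disjoint routes until they reach the collector or $z_j$. Their order is thus immaterial, which gives (a). Conditions (b) and (c) follow from (2) and (3). By (2), the crossings leave the values $r'$. Every gate of the read bank is saturated during the epoch. □

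The routes in this proof satisfy (P3). They also satisfy (P2), with the same initial wire labels for all patterns. The only wires whose round of use depends on $\tau$ lead from switches to hubs, and neither end of such a wire is lifted in the epoch in which it is used.

Let $N$ be the number of gates in a bank. We let $N+T$ capacities vary: those of the gates of $A$, of the $T-1$ finite outlets, and of the edge supplying the token. The gates of $B$ have downward capacity 0.

LEMMA 4.3. *For each sequence $\pi$ of $T$ patterns there is a nonempty bounded open set $C_\pi\subset\mathbb R^{N+T}$ of capacities on which the push/relabel flow is unique and is given by an affine map $f_\pi$. Different sequences give different maps.*

PROOF. Put $F_T=1$. Let $W\subset\mathbb R^{N+T}$ be the set of points $\omega=(F_0,\dots,F_{T-1},r_T)$ such that

$$LF_k<F_{k-1}<2LF_k\quad(1\le k\le T),\qquad 0<r_T(g)<1\quad\text{for all }g.$$

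This set is nonempty, bounded, open, and independent of $\pi$. Given $\omega$, apply Lemma 4.2 for $k=T,\dots,1$, using the $k$th pattern of $\pi$, to obtain $r_{k-1}$ from $F_{k-1}$ and $r_k$. Give the gates of $A$ the capacities $r_0$. Together with the outlet and source capacities, this defines an affine map $\Psi_\pi$ from $W$ to capacity vectors. By Theorem 3.4, all executions on $\Psi_\pi(\omega)$ follow $\pi$ and end in one flow, which is affine in $\omega$.

An affine map $Q$, independent of $\pi$, recovers $\omega$ from this flow. The edge supplying the token gives $F_0$, and the outlets give the differences $F_{k-1}-F_k$. Since the last epoch writes $B$, the upward flows in the gates of $B$ give $r_T$.

In particular, $\Psi_\pi$ is injective on $W$ and hence is an invertible affine map. So $C_\pi=\Psi_\pi(W)$ is open, the flow on it is an affine function $f_\pi$ of the capacities, and $Q\circ f_\pi=\Psi_\pi^{-1}$.

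If $f_\pi=f_{\pi'}$, then $\Psi_\pi=\Psi_{\pi'}$, and an execution on $\Psi_\pi(\omega)$ follows both $\pi$ and $\pi'$. An execution determines the round in which each switch is saturated, so $\pi=\pi'$. □

THEOREM 4.4. *For every sufficiently large $n$ there is a graph with $n$ vertices, $O(n)$ edges, and fixed edge lists on which any comparison algorithm that computes a push/relabel flow makes $\Omega(n^2\log n)$ comparisons for some real capacities. This also holds for randomized algorithms that succeed on each input with probability at least $1/2$.*

PROOF. Take $K=\Theta(\sqrt n)$ and lengthen the ladder to obtain exactly $n$ vertices. By Lemma 4.1, the number $S$ of sequences $\pi$ satisfies

$$\log S\ge TK\log K!=\Omega(n^2\log n).$$

Choose $\pi$ uniformly, and then choose the capacities uniformly in $C_\pi$. A rational map that agrees with $f_\pi$ on a set of positive measure is identical to $f_\pi$. By Lemma 4.3, a given leaf is therefore correct with positive probability for at most one $\pi$. A tree has at most $3^q$ leaves of depth at most $q$, so it succeeds within $q$ comparisons with probability at most $3^q/S$. The same holds for any distribution over trees. Thus $3^q\ge S/2$. □

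COROLLARY 4.5. *On networks with $O(n)$ edges and given edge lists, the worst-case comparison complexity of computing a push/relabel flow is $\Theta(n^2\log n)$. The dynamic tree algorithm attains this bound.*

PROOF. Combine Theorem 4.4 with Lemma 2.1 and the $O(nm\log(n^2/m))$ time bound of [8, Theorem 5.3]. □

## 5. *The Parallel Bound*

Our second network has rounds of constant size. Each round makes a two-way choice that depends on a single stored number, and passes a new number to the next round.

Let $R=T\ge3$ be odd. For each $j$, a bank contains barrier $j$, one splitter $(a_j,a'_j)$ with heights 1 and 0, and a *cell*. A cell has two gates $(u_1,v_1)$ and $(u_2,v_2)$, with tops of height 2. It also has a junction $b$ of height 1 joined by wide edges to both tops, and a junction $y$ of height 0 joined by wide edges to both bottoms. The *successor* of cell $j$ is cell $j+1$, except that the successor of cell $R$ is cell 1 of the other bank.

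The set $\Gamma_j$ consists of the four gates with index $j$. The barrier has multiplicity 10, and the other three have multiplicity 3. Their tops are the late junctions of round $j$. Their bottoms, together with $b$ and $y$, are the early junctions. There are no preliminary junctions.

The entrance of round $j$ is $a_j$. Wires lead the particle that passes through the splitter to write the splitter and both cell gates of $\Gamma_j$ in the other bank, and then to $z_j$. Wires lead the remainder at $a_j$ to write barrier $j$ of the other bank, and then to $u_1$ in the predecessor of cell $j$. The working exits within cell $j$ are shown in Table III.

TABLE III. EXITS IN A CELL

| Junction | Working exits, in order |
|---|---|
| $u_1,u_2$ | edge to $b$ |
| $v_1,v_2$ | wire to $z_j$; edge to $y$ |
| $b$ | wire to $z_j$; wire to $u_2$; wire to $u_2$ of the successor |
| $y$ | wire to $u_1$ of the successor |

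All wires have constant length, so the network has $O(R)$ vertices and edges.

We choose the numbers backward, one epoch at a time. Suppose the next epoch is to start with token $F'$, with value $\theta'_j$ on splitter $j$ and both gates of cell $j$, and with value $\beta'_j$ on barrier $j$. Assume that all these values lie in $(0,F')$. For the last epoch, take $F'=2$ and $\theta'_j=\beta'_j=1$. Put $\varphi_R=2F'$ and, for $j=R,\dots,1$,

$$\theta_j=3\varphi_j+\theta'_j,\qquad x_j=10\varphi_j+\beta'_j,\qquad \varphi_{j-1}=\theta_j+x_j,\qquad \beta_j=\varphi_{j-1}-\varphi_j. \tag{4}$$

The epoch starts with token $F=\varphi_0$. The values $\theta_j$ and $\beta_j$ lie in $(0,F)$, so the recursion can continue. Moreover,

$$3\varphi_j<\theta_j<4\varphi_j,\qquad x_j>10\varphi_j. \tag{5}$$

The values obtained for epoch 1 are the capacities of the gates of $A$. The gates of $B$ have downward capacity 0, except that the first gate of its last cell has capacity $\xi$. This is the only capacity that varies.

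We say that a cell *holds* $\sigma>0$ if one of its gates has value $\sigma$, the other has value 0, its three wires to the barrier are closed, and its other working wires are open. By Lemma 3.2(i), the last cell of $B$ initially holds $\xi$.

LEMMA 5.1. *Let $0<\sigma'<\varphi_j$. Suppose round $j$ begins with the token and the values in (4), with value 0 on the gates to be written, and with the predecessor of cell $j$ holding*

$$\sigma=\theta_j-\sigma'\qquad\text{or}\qquad\sigma=x_j-\theta_j+\sigma'. \tag{6}$$

*Then the round is correctly set. It writes the values $\theta'_j$ and $\beta'_j$, leaves both gates of the predecessor with value 0, and leaves cell $j$ holding $\sigma'$.*

PROOF. The splitter divides the token into particles of sizes $\theta_j$ and $x_j$. By (4), their writes and the subsequent crossings leave the stated values.

In either case of (6) we have $0<\sigma<x_j$. In the predecessor, the particle $x_j$ visits $u_1,b,u_2,b$ in this order. On the way it loses $\sigma$ through the gate of positive value, and this amount goes to $y$. Hence a particle of size $\sigma$ arrives at $u_1$ of cell $j$, and one of size $x_j-\sigma$ arrives at $u_2$.

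One of these has size $\theta_j-\sigma'$. It passes through its gate and leaves the value $\sigma'$. The other has size $x_j-\theta_j+\sigma'>\theta_j$. It saturates its gate, and the overflow goes to $b$. Each of $v_1,v_2,b$ thus receives one particle and sends it to $z_j$. The three sizes are

$$\theta_j-\sigma',\qquad \theta_j,\qquad x_j-2\theta_j+\sigma'.$$

By (5) they all exceed $2\varphi_j$, as does the particle that passed through the splitter. Separated particles have disjoint routes until they reach $z_j$, so their order is immaterial. □

The same wires are used in both cases of (6), which gives (P2). Condition (P1) is immediate. Condition (P3) holds because, apart from writing, the only part of the write bank visited in stage 2 is its last cell, in round 1. That cell is not lifted until round $R$.

THEOREM 5.2. *For every sufficiently large $n$ there is a graph with $n$ vertices, $O(n)$ edges, and fixed edge lists on which any linear parallel algorithm with $P\ge2$ processors needs $\Omega(n^2/\log P)$ steps in the worst case to compute a push/relabel flow. This holds even if all capacities but one are fixed in advance.*

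PROOF. Take $R=T=\Theta(n)$ and lengthen the ladder as needed. Start with a number $\eta\in(0,1)$ to be held after the final round, and work backward, choosing either case of (6) in each of the $RT$ rounds. Every sequence of choices is permitted, since $0<\sigma<x_j<\varphi_{j-1}$ and the token only decreases between epochs.

The two cases of (6) have disjoint ranges, because $x_j-\theta_j>\theta_j$. We therefore obtain $2^{RT}$ disjoint open intervals of values of $\xi$. On each of them, Lemma 5.1 and Theorem 3.4 show that the push/relabel flow is unique, and $\eta$ is an affine function of $\xi$ that maps the interval onto $(0,1)$. These affine functions are distinct, since they have different preimages of $(0,1)$. The total downward flow in the two gates of the last cell of $A$ is a fixed constant minus $\eta$. A correct algorithm must thus produce $2^{RT}$ different affine functions of $\xi$, each on an open interval.

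After $q$ steps of the algorithm, the $\xi$-axis is divided by finitely many points into at most $(P+1)^q$ open intervals, on each of which all comparison outcomes are constant and all computed numbers are affine in $\xi$. This follows by induction, since each of the $P$ comparisons in a step adds at most one dividing point to an interval. Hence $(P+1)^q\ge2^{RT}$. □

With polynomially many processors, this bound is within a factor $O((\log n)^2)$ of the time taken by the pulse algorithm of [8]. That algorithm does compute a push/relabel flow on these networks if it starts with exact labels and scans its lists in order. The pushes of a pulse can be serialized by increasing label. Its relabelings can then be serialized in any order, because a vertex of our networks is relabeled only when all adjacent junctions and wire vertices are above it.

## 6. *Remarks*

We close with the limits of these results, which concern the freedom given to the algorithm, the density of the network, and the size of the capacities.

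The theorems allow every selection rule, including rules that know the entire future of the execution. They do not cover algorithms that choose their own edge order [5, 11], push less than the full amount [1, 14], or recompute labels globally during the run. Nor have we proved them for the simple initial labeling of [8], in which all labels except that of the source are zero. An $O(nm)$ bound for the method in the comparison model must exploit some such departure from the definition in Section 2.

Extra edges directed up the ladder are never used. Theorem 4.4 therefore extends to denser graphs and excludes an $O(nm)$ bound whenever $m$ is at least a sufficiently large constant times $n$ and $m=o(n\log n)$. It matches the bound $O(nm\log(n^2/m))$ only for $m=O(n)$. We do not know the complexity of computing a push/relabel flow at intermediate densities.

Finally, the capacities are as large as $2^{O(n^{3/2}\log n)}$ in Section 4 and $2^{O(n^2)}$ in Section 5. Some such growth is inherent in the counting argument, since $O(n)$ integers of $o(n\log n)$ bits each cannot distinguish $2^{\Omega(n^2\log n)}$ cases. Comparable lower bounds for polynomially bounded integer capacities would need a different technique.
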